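\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\LL}{LL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\title{Near-Optimal Adaptive Identification under\\
Quantized Observations with Arbitrary Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized data often contain wrong readings, and $\ell_1$-based algorithms are meant to withstand them. Yet the known rate $\log\lmax/\lmin$ for $\ell_1$-based adaptive identification without persistent excitation assumes that every reading is correct. We construct a recursive algorithm whose guarantee holds under feedback and under an unknown number of arbitrary outliers. The denominator $\lmin$ is replaced by an $\ell_2$--$\ell_1$ measure of excitation, and the numerator by a quantity that is at most logarithmic and is an iterated logarithm when information grows regularly. Without outliers the bound contains and sharpens the known one. With outliers it is minimax optimal, up to this numerator, for every bounded nonrandom regressor sequence and nondegenerate quantizer. As an application, when the excitation decays like $k^{-\gamma}$, $0\le\gamma<1/2$, the squared error with $N_k$ outliers is $O(k^{2\gamma-1}\log\log k+N_k^2k^{2\gamma-2})$ almost surely, and the tolerance $N_k=o(k^{1-\gamma})$ cannot be enlarged.
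\end{abstract}

\noindent\textbf{Keywords:} Adaptive identification, Quantized observations, Outliers, Non-persistent excitation, Minimax rates.

\section{Introduction}

Switching sensors, one-bit communication links and judicial decisions all report only the range in which an underlying quantity falls \citep{ZZG,Zheng}. The regressors in such problems are often generated by feedback, so that neither independence nor persistent excitation (PE) is available. Some of the recorded levels may also be wrong, because of faults, mislabelling or tampering.

The $\ell_1$ criterion is a customary protection against such errors. \citet{Zheng} built on it a two-step quasi-Newton method for quantized observations, the absolute deviation based adaptive (ADA) algorithm. Their main theorem states that
\begin{equation}\label{old}
\|\theta-\theta_k\|^2=O\Big(\frac{\log\lmax(k)}{\lmin(k)}\Big)\quad\text{a.s.},
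\end{equation}
where $\lmin(k)$ and $\lmax(k)$ are the extreme eigenvalues of the regressor Gram matrix. This is the rate of \citet{LW} for least squares, extended to binary observations by \citet{ZZG}. The theorem allows no outliers, and so it leaves open how many can be tolerated and at what cost in accuracy.

Several recent studies bear on this question. \citet{Guo25} and \citet{Guo26} give bounds of the type \eqref{old} for tampered binary data, where bits are flipped at random with fixed probabilities. For adversarial corruption in linear bandits, \citet{He} down-weight regressors of high leverage, using a threshold tuned to a bound on the corruption. \citet{Kim} carry such weights over to one-pass estimators for generalized linear bandits. The aim of these two papers is worst-case regret. For correct data, the rate $\log\log k/k$ is known under PE and smoothness of the noise law \citep{ZG,Li}, and \citet{WWR} bound the error of linear least squares in terms of a condition number and an iterated logarithm.

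Here we identify the measure of excitation that governs the error when outliers are placed arbitrarily, and we give a recursive algorithm that adapts to it. No assumption is added to those of \citet{Zheng}. Our contributions are the following.
\begin{itemize}
\item We prove an almost sure error bound that holds under feedback and for any unknown number of outliers (Theorem~\ref{main}). Without outliers it implies \eqref{old}, and it can be smaller by a factor $\log k/\log\log k$ even when PE fails.
\item We prove a lower bound for every nonrandom regressor sequence that matches this bound up to its logarithmic numerator, and we show that under feedback a logarithm is unavoidable (Theorem~\ref{lower}). A batch estimator attains the outlier term of the lower bound up to a constant (Theorem~\ref{batch}).
\item We sharpen \eqref{old} for both steps of the unmodified ADA algorithm (Theorem~\ref{ada}). We also give data on which outliers drive ADA to a wrong limit while the new algorithm converges to the true parameter.
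\end{itemize}

Section~\ref{s2} sets out the model and the assumptions. Section~\ref{s3} contains the algorithm and the theorems, Section~\ref{s4} applies them to diminishing excitation, and Section~\ref{s5} concludes. The theorems are proved in Appendix~\ref{app}.

\section{Problem Formulation}\label{s2}

We describe the observations first, and then the quantities in which the rates are expressed.

\subsection{Quantized Observation Model with Outliers}

Let $\theta\in\mathbb R^d$ be unknown and let
\begin{equation}\label{model}
y^*_{k+1}=S_k(\phi_k\T\theta+\epsilon_{k+1}),\qquad k\ge0,
\end{equation}
with regressor $\phi_k\in\mathbb R^d$ and noise $\epsilon_{k+1}$. The quantizer has $m\ge1$ thresholds $c_{1k}\le\dots\le c_{mk}$. With $c_{0k}=-\infty$ and $c_{(m+1)k}=\infty$, it is given by $S_k(z)=p$ for $c_{(p-1)k}<z\le c_{pk}$. We observe $y_{k+1}\in\{1,\dots,m+1\}$, which may differ from $y^*_{k+1}$. The number of outliers up to time $k$ is
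\[
N_k=\#\{1\le i\le k:\ y_i\ne y_i^*\}.
\]
The variables $\phi_k,c_{pk},\epsilon_k,y_k$ are adapted to a filtration $\{\F_k\}$.

\begin{remark}
Adaptedness is the only restriction on the outliers. Their times and values may depend on $\theta$, on the past estimates and on the current noise. The algorithm is given no bound on $N_k$. The model of \citet{Zheng} is the case $N_k\equiv0$.
\end{remark}

\subsection{Notations and Assumptions}

\textbf{Notations.} We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\|u\|_A^2=u\T Au$, and $\preceq$ for the semidefinite order. Further, $\E_k=\E[\,\cdot\mid\F_k]$ and $\LL(z)=\log\log(16z)$, so that $\LL(z)\ge1$ for $z\ge1$. Let $\Phi_k$ be the $(d+k)\times d$ matrix whose rows are those of the identity $I$, followed by $\phi_0\T,\dots,\phi_{k-1}\T$. The extreme eigenvalues of
\[
R_k=\Phi_k\T\Phi_k=I+\sum_{i<k}\phi_i\phi_i\T
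\]
are $\lmin(k)$ and $\lmax(k)$.

\begin{assumption}\label{A1}
The thresholds are known, and $|c_{pk}|\le\bar c$ for a constant $\bar c$ and all $1\le p\le m$, $k\ge0$.
\end{assumption}

\begin{assumption}\label{A2}
There is a constant $M\ge1$ with $\|\phi_k\|\le M$. A convex compact set $\K$ containing $\theta$ in its interior is known.
\end{assumption}

Fix a known adapted sequence $G_k$ and a constant $G$ with $\max_{u\in\K}|\phi_k\T u|\le G_k\le G$.

\begin{assumption}\label{A3}
Given $\F_k$, the noise $\epsilon_{k+1}$ has a known distribution function $F_{k+1}$. On $[-G-\bar c,G+\bar c]$ it has a continuous density with $\underline f\le f_{k+1}\le\bar f$. The bounds $0<\underline f\le\bar f<\infty$ may be random but do not depend on $k$.
\end{assumption}

These conditions follow from those of \citet{Zheng}. Their requirement $F_{k+1}(0)=1/2$ is not needed.

\begin{definition}\label{def}
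For real $s\ge1$, define the norm
\[
\|u\|_{s,k}=\min\big\{\|a\|+s^{-1}\|b\|_1:\ a+b=\Phi_ku\big\}.
\]
The \emph{robust excitation} and the \emph{imbalance} of the regressors are
\begin{align*}
\Lambda_s(k)&=\min_{\|u\|=1}\|u\|_{s,k}^2,\\
\Gamma_s(k)&=2+\max_{0\le t\le n\le k}\ \max_{u,u'\ne0}
\Big\{\log\frac{\|u\|_{s,n}}{\|u\|_{s,t}}-\frac{\|u'\|_{s,n}}{\|u'\|_{s,t}}\Big\}.
\end{align*}
\end{definition}

The norm is Peetre's $K$-functional of $\Phi_ku$ for the pair $(\ell_2,\ell_1)$; see \citet{Holm}. Moving the parameter by $u$ changes the signals by $\phi_i\T u$. The noise can hide a part $a$ of this change of bounded Euclidean norm, and $s$ outliers can hide a part $b$ whose $\ell_1$ norm is of order $s$. The imbalance is large only if, over some period, information grows exponentially more in one direction than in another.

The norm is nondecreasing in $k$, and $s^{-1}\|u\|_{R_k}\le\|u\|_{s,k}\le\|u\|_{R_k}$. Hence
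\begin{equation}\label{basic}
\Lambda_1(k)=\lmin(k),\qquad 1\le\Gamma_s(k)\le1+\log s+\tfrac12\log\lmax(k).
\end{equation}
Put $\kappa(k)=\max_{n\le k}\lmax(n)/\lmin(n)$. For $s=1$ the two ratios in Definition~\ref{def} differ by a factor of at most $\kappa(k)$, and for $d=1$ they are equal. Since $\log z-z\le-1$,
\begin{equation}\label{basic2}
\Gamma_1(k)\le1+\log\kappa(k),\qquad\text{and}\qquad\Gamma_s(k)=1\ \text{ if }d=1.
\end{equation}

\section{The Main Results}\label{s3}

The algorithm is given in Section~\ref{s31} and its properties in Section~\ref{s32}.

\subsection{Adaptive Algorithm}\label{s31}

We keep the projection $\Pi_A(u')=\arg\min_{u\in\K}\|u-u'\|_A$ and the $\ell_1$ innovation used by \citet{Zheng}. With $p=S_k(z)$, set
\begin{align*}
g_k(z,z')&=F_{k+1}(c_{(p-1)k}-z')+F_{k+1}(c_{pk}-z'),\\
v_{k+1}(z)&=\sgn[y_{k+1}-p]+g_k(z,z)-1,\\
\bar\beta_k&=\inf\big\{f_{k+1}(z):\ |z|\le\max\{G_k+c_{mk},\,G_k-c_{1k}\}\big\}.
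\end{align*}
In information form, the second step of the ADA algorithm is
\begin{equation}\label{adaeq}
H_{k+1}=H_k+\mu_k^{-1}\beta_k\phi_k\phi_k\T,\qquad
\theta_{k+1}=\Pi_{H_{k+1}}\big\{\theta_k+\mu_k^{-1}H_{k+1}^{-1}\phi_kv_{k+1}(\phi_k\T\theta_k)\big\}.
\end{equation}
Its first step is the same recursion for $(\bar\theta_k,\bar H_k)$ with gains $(\bar\mu_k,\bar\beta_k)$. The initial estimates lie in $\K$, and $H_0,\bar H_0$ are positive definite. The adapted gains $\mu_k,\bar\mu_k$ are bounded away from $0$ and $\infty$. Finally,
\[
\beta_k=\frac{g_k(z,z)-g_k(z,\bar z)}{\bar z-z},\qquad z=\phi_k\T\theta_k,\quad\bar z=\phi_k\T\bar\theta_k,
\]
which is read as a derivative if $\bar z=z$.

Algorithm~\ref{alg} runs several weighted recursions of this kind, called filters, and combines them.

\begin{algorithm}[ht]
\caption{The Robust Absolute Deviation Based Adaptive Algorithm}\label{alg}
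\textbf{Step 1.} For each $j\ge0$, filter $j$ starts from a common $\vartheta_0\in\K$, with $A_0=B_0=I$, $D_0=0$ and $l_0=1$. With $x_k=\bar\beta_k\phi_k$ and $1/0=\infty$, it computes
\begin{align*}
r_k&=\|x_k\|_{A_k^{-1}},\qquad \omega_k=\min\{4^j,\ (k+1)^2,\ 1/r_k\},\\
A_k^+&=A_k+\omega_kx_kx_k\T,\\
\vartheta_{k+1}&=\Pi_{A_k^+}\big\{\vartheta_k+\omega_k(A_k^+)^{-1}x_k\,v_{k+1}(\phi_k\T\vartheta_k)\big\},\\
D_{k+1}&=\max\{D_k,\ \log(\det A_k^+/\det B_k)\},\\
(A_{k+1},B_{k+1},l_{k+1})&=
\begin{cases}
(A_k^+/2,\ A_k^+/2,\ l_k+1),&\text{if }A_k^+\succeq4B_k,\\
(A_k^+,\ B_k,\ l_k),&\text{otherwise.}
\end{cases}
\end{align*}
Put $\rho_k=8D_k+8\log((j+1)l_k)$.

\medskip
\textbf{Step 2.} Mark the quantities of filter $j$ by a superscript $j$. The estimate $\hat\theta_k$ is the minimizer of least norm, over $u\in\K$, of the convex function
\[
J_k(u)=\max_{j\ge0}\Big\{\|u-\vartheta_k^j\|_{A_k^j}-2^j\sqrt{\rho_k^j}\Big\}.
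\]
\end{algorithm}

\begin{remark}
All filters with $2^j\ge k+1$ have the same state $(\vartheta,A,B,D,l)$ up to time $k+1$. Among them, the smallest $j$ gives the largest term in $J_k$. Thus only $j\le\lceil\log_2(k+1)\rceil$ need be stored, and a new filter starts as a copy of the last one. The algorithm reads each observation once and keeps $O(d^2\log k)$ numbers. Step 2 is needed only when an estimate is requested.
\end{remark}

\begin{remark}
The weight $1/r_k$ limits the influence of one outlier, and the cap $4^j$ limits that of the noise. Weights of this form are those of \citet{He}, and are closely related to online $\ell_1$ Lewis weights \citep{Brav,WY}. The halving of $A_k$ is a form of forgetting \citep{GS}, applied only after information has grown in every direction. Step 2 chooses the parameter that agrees with all the filters at the smallest outlier budget, in the spirit of \citet{Lep}.
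\end{remark}

\subsection{The Main Theorems}\label{s32}

Our main result bounds the error of Algorithm~\ref{alg} without any excitation condition.

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, there is an almost surely finite random variable $C$ such that, for all $k\ge0$ and all $s\ge1$,
\begin{equation}\label{new}
\|\theta-\hat\theta_k\|^2\le C\,\frac{(1+N_k^2/s^2)\,\Gamma_s(k)+\LL(s\lmin(k))}{\Lambda_s(k)}.
\end{equation}
In particular,
\begin{equation}\label{simple}
\|\theta-\hat\theta_k\|^2=O\Big(\frac{\log(\lmax(k)+N_k+1)}{\Lambda_{N_k+1}(k)}\Big)\quad\text{a.s.}
\end{equation}
If $\underline f$ and $\bar f$ are nonrandom, then for each $\delta>0$ we have $\Pb(C>C_\delta)\le\delta$, where $C_\delta$ depends only on $\delta,d,M,\K,\underline f,\bar f$.
\end{theorem}

\begin{remark}
If $N_k\equiv0$, the choice $s=1$ gives
\begin{equation}\label{clean}
\|\theta-\hat\theta_k\|^2=O\Big(\frac{\Gamma_1(k)+\LL(\lmin(k))}{\lmin(k)}\Big)\quad\text{a.s.}
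\end{equation}
By \eqref{basic} this implies \eqref{old}. By \eqref{basic2} the numerator is also $O(\log\kappa(k)+\LL(\lmin(k)))$. Section~\ref{s4} shows that $\Gamma_1$ can stay bounded even when $\kappa$ grows polynomially.

For a unit vector $u$ and $a+b=\Phi_ku$ we have $\|\Phi_ku\|^2\le\|\Phi_ku\|\,\|a\|+M\|b\|_1$. Hence $\Lambda_s\ge\min\{\lmin,\lmin^2/(Ms)^2\}$. So the rate \eqref{old} survives $O(\sqrt{\lmin(k)})$ outliers for all regressors, and it survives many more when the excitation is spread over many small regressors.
\end{remark}

We next show that $\Lambda_{N+1}$ is the right denominator and that the imbalance cannot be dropped.

\begin{theorem}\label{lower}
\emph{(i)} Let Assumptions \ref{A1}--\ref{A3} hold with nonrandom regressors, thresholds and noise distributions. Suppose the quantizer is nondegenerate: under some interior point $\theta^0$ of $\K$, each level has probability at least $p_0>0$ at each time. Then there is $c>0$, depending only on $m,\bar f,p_0$ and the distance from $\theta^0$ to $\partial\K$, with the following property. For all integers $k,N\ge0$ and every estimator $\theta^\circ_k$, there are an interior point $\theta$ and outliers with $N_k\le N$ such that
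\[
\Pb\Big(\|\theta-\theta^\circ_k\|^2\ge c\min\Big\{1,\frac1{\Lambda_{N+1}(k)}\Big\}\Big)\ge\frac14.
\]

\emph{(ii)} Let $d=2$, $m=1$, $c_{1i}=0$ and $\K=[-\frac14,\frac14]^2$. Let the noise be independent and uniform on $[-1,1]$, and let there be no outliers. For each $\alpha\in(0,1)$ and all large $k$, there is a feedback law with values $\phi_i\in[-1,1]^2$ such that every estimator $\theta_k^\circ$ satisfies, for some interior point $\theta$,
\[
\Pb\Big(\|\theta-\theta^\circ_k\|^2\ge\frac{k^{-\alpha}}4\ge\frac{(1-\alpha)\log k}{80\,\lmin(k)}\Big)\ge\frac14.
\]
\end{theorem}

\begin{remark}
Part (i) applies to each regressor sequence separately, and to estimators that know $N$ and store all the data. The bound \eqref{new} with $s=N_k+1$ exceeds it by a factor of order $\Gamma_s(k)+\LL(s\lmin(k))$. This factor is always $O(\log k)$. It is $O(\log\log k)$ when the imbalance is bounded, and in particular whenever $d=1$.

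Since $\Gamma_1(k)=O(\log k)$, part (ii) shows that Theorem~\ref{main}, with its uniform constant $C_\delta$, fails if $\Gamma_s$ is replaced by a sublinear function of $\Gamma_s$. An iterated logarithm is already necessary for time-uniform estimation from independent data \citep{DH}.
\end{remark}

In \eqref{new} the imbalance also multiplies the outlier term $N_k^2/s^2$. This can be avoided if all the data are stored.

\begin{theorem}\label{batch}
Under Assumptions \ref{A1}--\ref{A3}, there are a batch estimator $\check\theta_k$, which uses no bound on $N_k$, and an almost surely finite $C$ such that, for all $k\ge0$ and $s\ge1$,
\[
\|\theta-\check\theta_k\|^2\le C\,\frac{\log\lmax(k)+\LL(s)+N_k^2/s^2}{\Lambda_s(k)}.
\]
\end{theorem}

For comparison, $1/\Lambda_{N+1}\ge\frac12\inf_{s\ge1}(1+N^2/s^2)/\Lambda_s$. Thus Theorems \ref{lower}(i) and \ref{batch} have the same outlier term for every regressor sequence.

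Our last theorem shows that \eqref{clean} also holds for the original algorithm.

\begin{theorem}\label{ada}
Under Assumptions \ref{A1}--\ref{A3}, the two estimates of the ADA algorithm satisfy
\[
\|\theta-\bar\theta_k\|^2+\|\theta-\theta_k\|^2=O\Big(\frac{\Gamma_1(k)+\LL(\lmin(k))+N_k}{\lmin(k)}\Big)\quad\text{a.s.}
\]
\end{theorem}

\begin{remark}
\citet[Corollary 1]{ZG} prove the rate $\log\log k/k$ for the second step of their two-step algorithm, under a Lipschitz condition and $k=O(\lmin(k))$. They leave open whether the first step has this rate. Theorem~\ref{ada} shows that for ADA both steps have it when $k=O(\lmin(k))$ and $N_k\equiv0$, with no Lipschitz condition.
\end{remark}

\section{Application to Diminishing Excitation}\label{s4}

Adaptive controllers often use probing signals that fade with time. To describe the resulting regressors, let
\begin{equation}\label{dim}
\phi_i=UE_{i+1}\zeta_i,\qquad E_n=\operatorname{diag}(n^{-\gamma_1},\dots,n^{-\gamma_d}).
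\end{equation}
Here $U$ is invertible, $\gamma_p\ge0$, and $\gamma=\max_p\gamma_p<1/2$. The sequence $\zeta_i$ is bounded and adapted, and $k^{-1}\sum_{i<k}\zeta_i\zeta_i\T$ converges almost surely to a positive definite matrix $\Sigma$. The algorithm does not know this structure.

\begin{corollary}\label{cor}
Under Assumptions \ref{A1}--\ref{A3} and \eqref{dim}, almost surely $\sup_{s,k}\Gamma_s(k)<\infty$ and
\[
\|\theta-\hat\theta_k\|^2=O\Big(\frac{\log\log k}{k^{1-2\gamma}}+\frac{N_k^2}{k^{2-2\gamma}}\Big).
\]
In the setting of Theorem~\ref{lower}(i), the lower bound is of order $\min\{1,\ k^{2\gamma-1}+N^2k^{2\gamma-2}\}$.
\end{corollary}

\begin{proof}
Put $n=k+1$ and $|u|_n=\|E_nU\T u\|$. We claim that, up to factors independent of $u,s,k$,
\begin{equation}\label{dimnorm}
\|u\|_{s,k}\asymp\frac{n}{\sqrt n+s}\,|u|_n.
\end{equation}
We have $\|u\|\le Cn^\gamma|u|_n$ and $|\phi_i\T u|\le C(n/(i+1))^\gamma|u|_n$ for $i<k$. Hence $\|\Phi_ku\|\le C\sqrt n\,|u|_n$ and $\|\Phi_ku\|_1\le Cn|u|_n$, which gives the upper bound.

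On the window $(1-\varepsilon)k\le i<k$ we have $E_{i+1}E_n^{-1}=I+O(\varepsilon)$ and $\sum\zeta_i\zeta_i\T=\varepsilon k(\Sigma+o(1))$. Fix $\varepsilon$ small. For large $k$ the window then satisfies $\sum(\phi_i\T u)^2\ge n|u|_n^2/C$ and $|\phi_i\T u|\le C|u|_n$. Therefore
\[
n|u|_n/C\le\sum_{i<k}|\phi_i\T u|\le(\sqrt n+s)\|u\|_{s,k}.
\]
The finitely many remaining $k$ are covered by $\|u\|_{s,k}\ge\|u\|/s$. This proves \eqref{dimnorm}.

When $n$ is multiplied by $z\ge1$, the right side of \eqref{dimnorm} is multiplied by a number between $z^{1/2-\gamma}$ and $z$. Hence $\Gamma_s(k)\le2+\sup_{z\ge1}\{\log(Cz)-z^{1/2-\gamma}/C\}<\infty$. Also $\Lambda_s(k)\asymp n^{2-2\gamma}/(n+s^2)$. Take $s=\sqrt n$ in \eqref{new}, and $s=N+1$ for the lower bound.
\end{proof}

Algorithm~\ref{alg} is therefore consistent whenever $N_k=o(k^{1-\gamma})$. With a budget of $\varepsilon k^{1-\gamma}$ outliers, for any $\varepsilon>0$, the minimax error does not tend to zero. If $\gamma>0$, the tolerated number exceeds $\lmin(k)\asymp k^{1-2\gamma}$ by a power of $k$.

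\medskip\noindent\textbf{Comparison with the ADA algorithm.}
Let $d=m=1$, $c_{1i}=0$ and $\K=[-\frac12,\frac12]$, with independent noise uniform on $[-1,1]$. Let $\phi_i=1$ if $i$ is a perfect square, and $\phi_i=i^{-1/3}$ otherwise. At the squares, let $y_{i+1}=S_i(\theta'+\epsilon_{i+1})$ for an interior point $\theta'\ne\theta$. Then $N_k\le\sqrt k+1$. For $s=\sqrt{k+1}$ we have $\Lambda_s(k)\ge\|\Phi_k\|_1^2/(k+1)\ge k^{1/3}/C$. By \eqref{basic2} and \eqref{new},
\[
(\hat\theta_k-\theta)^2=O(k^{-1/3}\log\log k)\quad\text{a.s.}
\]

Now run ADA with $\mu_i=\bar\mu_i=1$, and put $e_i=\phi_i(\theta'-\theta_i)$. Here $\beta_i=1/2$. The innovation equals $e_i/2+\delta_i+w_{i+1}$, where $w_{i+1}$ is a centered sign. The bias $\delta_i$ is $0$ at the squares and $\phi_i(\theta-\theta')/2$ elsewhere. Lemma~\ref{step} below with $\theta'$ in place of $\theta$, followed by Lemma~\ref{mart}(a) with $h_i=-e_i/4$, gives
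\[
H_k(\theta'-\theta_k)^2\le O(\log k)+\sum_{i<k}\big(4\delta_i^2-e_i^2/4-2e_iw_{i+1}\big)\le O(k^{1/3}).
\]
Since $H_k\asymp\sqrt k$, the ADA estimate converges almost surely to the wrong value $\theta'$.

\section{Conclusion}\label{s5}

We have extended the non-PE convergence theory for quantized observations to an unknown number of arbitrary outliers, and sharpened it when there are none. The robust excitation $\Lambda_{N+1}$ takes the place of $\lmin$, and a recursive algorithm attains the corresponding rate up to a factor that is at most logarithmic. For regressors with unbounded imbalance, we have removed this factor from the outlier term only for a batch estimator. Whether a recursion of comparable cost to Algorithm~\ref{alg} can do the same remains open.

\appendix
\section{Proofs of the Theorems}\label{app}

The first lemma collects two known inequalities. Part (a) is Ville's inequality for an exponential supermartingale, and part (b) is Theorem 1 of \citet{APS}.

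\begin{lemma}\label{mart}
Let $w_{i+1}$ be $\F_{i+1}$-measurable, with $\E_i\exp(hw_{i+1})\le\exp(h^2/2)$ for all real $h$. Let $h_i\in\mathbb R$ and $X_i\in\mathbb R^d$ be adapted, and put $U_n=I+\sum_{i<n}X_iX_i\T$. For $\tau\ge0$, each of the following holds with probability at least $1-e^{-\tau}$:
\begin{enumerate}
\item[(a)] $\sum_{i<n}(h_iw_{i+1}-h_i^2/2)\le\tau$ for all $n$;
\item[(b)] $\big\|\sum_{i<n}X_iw_{i+1}\big\|_{U_n^{-1}}^2\le\log\det U_n+2\tau$ for all $n$.
\end{enumerate}
\end{lemma}

The next two lemmas follow the one-step calculations of \citet{Zheng}. We add the outlier term and keep track of the projection residual.

\begin{lemma}\label{innov}
Let $z$ be $\F_k$-measurable with $|z|\le G_k$. All difference quotients of $-g_k(z,\cdot)$ on $[-G_k,G_k]$ lie in $[\bar\beta_k,2\bar f]$, and $\underline f\le\bar\beta_k\le\bar f$. Moreover $|v_{k+1}(z)|\le2$ and
\[
v_{k+1}(z)=\psi_k+w_{k+1}+o_{k+1},\qquad\psi_k=g_k(z,z)-g_k(z,\phi_k\T\theta),
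\]
where $w_{k+1}$ satisfies the hypothesis of Lemma~\ref{mart} and $|o_{k+1}|\le2(N_{k+1}-N_k)$.
\end{lemma}

\begin{proof}
Let $p=S_k(z)$. One or both of $c_{(p-1)k}$ and $c_{pk}$ are finite. Each finite one contributes a density value in $[\bar\beta_k,\bar f]$ to the derivative of $-g_k(z,\cdot)$. The bound on $v_{k+1}$ follows from $0\le g_k\le2$. Next,
\[
\E_k\sgn[y^*_{k+1}-p]=1-g_k(z,\phi_k\T\theta).
\]
Let $w_{k+1}$ be $\sgn[y^*_{k+1}-p]$ minus this mean, and let $o_{k+1}=\sgn[y_{k+1}-p]-\sgn[y^*_{k+1}-p]$. Hoeffding's lemma applies to $w_{k+1}$, because a sign lies in $[-1,1]$.
\end{proof}

\begin{lemma}\label{step}
Suppose $\K$ contains the closed ball of radius $\delta_0$ about $\theta$. Let $A$ be positive definite, $\alpha>0$, $\eta\in\mathbb R$, and
\[
A^+=A+\alpha xx\T,\qquad\vartheta'=\vartheta+\eta(A^+)^{-1}x,\qquad\vartheta^+=\Pi_{A^+}(\vartheta').
\]
With $e=x\T(\theta-\vartheta)$ and $\pi=A^+(\vartheta'-\vartheta^+)$, we have
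\begin{gather}
A^+(\theta-\vartheta^+)=A(\theta-\vartheta)+(\alpha e-\eta)x+\pi,\label{ident}\\
\|\theta-\vartheta^+\|_{A^+}^2+2\delta_0\|\pi\|\le\|\theta-\vartheta\|_A^2+\alpha e^2-2\eta e+\frac{\eta^2}{\alpha}\log\frac{\det A^+}{\det A}.\label{lyap}
\end{gather}
\end{lemma}

\begin{proof}
Identity \eqref{ident} follows by substitution. The projection satisfies $\pi\T(u-\vartheta^+)\le0$ for all $u\in\K$. Maximizing over the ball gives $\pi\T(\theta-\vartheta^+)\le-\delta_0\|\pi\|$. Hence the left side of \eqref{lyap} is at most
\[
\|\theta-\vartheta'\|_{A^+}^2=\|\theta-\vartheta\|_A^2+\alpha e^2-2\eta e+\eta^2x\T(A^+)^{-1}x.
\]
Finally, $\alpha x\T(A^+)^{-1}x=1-\det A/\det A^+\le\log(\det A^+/\det A)$.
\end{proof}

We turn to the filters of Algorithm~\ref{alg}. We omit the superscript $j$, write $\sigma=2^j$, and call $\{i:l_i=l\}$ the $l$th \emph{epoch}. Until the end of the proof of Theorem~\ref{main}, $C$ denotes constants depending only on $d,M,\underline f,\bar f$.

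\begin{lemma}\label{conf}
There is a random variable $Z\ge0$ such that, for all $j$ and $k$,
\[
\|\theta-\vartheta_k\|_{A_k}\le\sigma\sqrt{\rho_k}+8N_k+Z.
\]
Moreover $\Pb(Z>\tau)\to0$ as $\tau\to\infty$, at a rate depending only on $\diam\K$.
\end{lemma}

\begin{proof}
Put $e_i=x_i\T(\theta-\vartheta_i)$, $V_i=\|\theta-\vartheta_i\|_{A_i}^2$ and $V_i^+=\|\theta-\vartheta_{i+1}\|_{A_i^+}^2$. Lemma~\ref{innov} gives $e_i\psi_i\ge e_i^2$. The choice of weights gives $\omega_i\le\sigma^2$ and $\omega_i|e_i|\le\omega_ir_i\sqrt{V_i}\le\sqrt{V_i}$. By \eqref{lyap} with $\alpha=\omega_i$ and $\eta=\omega_iv_{i+1}$,
\begin{equation}\label{inc}
V_i^+\le V_i+\xi_i+4(N_{i+1}-N_i)\sqrt{V_i}+4\sigma^2\log\frac{\det A_i^+}{\det A_i},
\qquad\xi_i=-\omega_ie_i^2-2\omega_ie_iw_{i+1}.
\end{equation}

With $h_i=-\omega_ie_i/\sigma^2$ we have $\xi_i/(2\sigma^2)\le h_iw_{i+1}-h_i^2/2$. Let $Y_{jl}$ be the supremum of the partial sums of $\xi_i/(2\sigma^2)$ over epoch $l$, including the empty sum. Since $\{l_i=l\}\in\F_i$, Lemma~\ref{mart}(a) gives $\Pb(Y_{jl}>\tau)\le e^{-\tau}$. Define
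\[
Z_j=\sup_{l\ge1}\big(Y_{jl}-2\log((j+1)l)\big)_+,\qquad Z=\diam\K+\sup_{j\ge0}2^{j+1}\sqrt{Z_j}.
\]
A union bound gives $\Pb(Z_j>\tau)\le2(j+1)^{-2}e^{-\tau}$. Therefore
\[
\Pb(Z>\diam\K+\tau)\le\sum_{j\ge0}2(j+1)^{-2}\exp(-\tau^2/4^{j+1}),
\]
which tends to zero by dominated convergence.

Fix $k$ and put $V^*=\max_{i\le k}V_i$. Let $i<k$ lie in an epoch that starts at time $t$. Summing \eqref{inc} from $t$ to $i$ gives $V_i^+\le V_t+E$, where
\[
E=\sigma^2(\rho_k/2+2Z_j)+4N_k\sqrt{V^*}.
\]
At the end of an epoch, $V_{i+1}=V_i^+/2$. By induction, $V_t\le V_0+E$ at every starting time $t\le k$. Hence
\[
V^*\le V_0+2E=V_0+\sigma^2(\rho_k+4Z_j)+8N_k\sqrt{V^*}.
\]
It follows that $\sqrt{V^*}\le\sqrt{V_0}+\sigma\sqrt{\rho_k}+2\sigma\sqrt{Z_j}+8N_k$, as required.
\end{proof}

The next lemma compares the quadratic norm of a filter with the norm of Definition~\ref{def}.

\begin{lemma}\label{comp}
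For all $j,k,u$ and $s\ge1$, we have $A_k\succeq2^{l_k-1}I$ and
\begin{align}
\|u\|_{A_k}&\le C(\sigma+s)\|u\|_{s,k},\label{up}\\
\|u\|_{s,k}&\le C\big(\sigma^{-1}+s^{-1}\sqrt{1+D_k}\big)\|u\|_{A_k}.\label{down}
\end{align}
If $j=0$, then also $\|u\|_{s,k}\le C\|u\|_{A_k}$.
\end{lemma}

\begin{proof}
Within an epoch $A_i$ increases from its starting value $B_i$. This starting value at least doubles from one epoch to the next. Hence $A_k\succeq2^{l_k-1}I$, and $A_i\preceq A_i^+\preceq2^{2+l_i-l_k}A_k$ for $i<k$. Consequently
\begin{gather}
\sum_{i<k,\ l_i=l}\omega_i(x_i\T u)^2\le2^{2+l-l_k}\|u\|_{A_k}^2,\qquad
\sum_{i<k}\omega_i(x_i\T u)^2\le8\|u\|_{A_k}^2,\label{energy}\\
\omega_i|x_i\T u|\le\omega_ir_i\|u\|_{A_i}\le2\|u\|_{A_k}\qquad(i<k).\label{entry}
\end{gather}

Let $a+b=\Phi_ku$, and let $a_i,b_i$ be the entries in the row of $\phi_i$. Since $A_k\preceq I+\sum_{i<k}\omega_ix_ix_i\T$ and $\omega_i\le\sigma^2$, the bounds \eqref{energy} and \eqref{entry} give
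\begin{align*}
\|u\|_{A_k}^2&\le\|u\|^2+\sum_{i<k}\omega_i\bar\beta_i(x_i\T u)(a_i+b_i)\\
&\le\|u\|_{A_k}\big(\|u\|+\sqrt8\,\bar f\sigma\|a\|+2\bar f\|b\|_1\big).
\end{align*}
As $\|u\|\le\|a\|+\|b\|_1$, this proves \eqref{up}.

For \eqref{down}, place in $a$ the entries $\phi_i\T u$ with $\omega_i=\sigma^2$, and place all other entries of $\Phi_ku$ in $b$. By \eqref{energy}, $\|a\|\le C\sigma^{-1}\|u\|_{A_k}$. The first $d$ rows contribute at most $\sqrt d\,\|u\|_{A_k}$ to $\|b\|_1$. By \eqref{entry}, the rows with $\omega_i=(i+1)^2$ contribute at most $C\|u\|_{A_k}$ in total. In the remaining rows $\omega_ir_i=1$, so that
\[
|x_i\T u|=(\sqrt{\omega_i}\,r_i)(\sqrt{\omega_i}\,|x_i\T u|).
\]
For every $i$ we have $\omega_ir_i^2\le r_i\le\bar fM$ and $1+\omega_ir_i^2=\det A_i^+/\det A_i$. Over the indices $i<k$ of one epoch, therefore,
\[
\sum\omega_ir_i^2\le C\sum\log(1+\omega_ir_i^2)\le CD_k.
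\]
By the Cauchy--Schwarz inequality in each epoch and \eqref{energy}, the remaining rows contribute at most
\[
C\sqrt{D_k}\sum_{l\le l_k}2^{(l-l_k)/2}\|u\|_{A_k}\le C\sqrt{D_k}\,\|u\|_{A_k}.
\]
This proves \eqref{down}.

If $j=0$, then $\omega_i\ge\min\{1,1/(\bar fM)\}$. So \eqref{energy} gives $\|u\|_{s,k}\le\|u\|_{R_k}\le C\|u\|_{A_k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
Fix a sample point, $k$ and $s$, and write $\Gamma=\Gamma_s(k)$. Choose the largest $j$ with $\sigma=2^j\le\max\{1,s/\sqrt\Gamma\}$. Then $\sigma\le s\le2\sigma\sqrt\Gamma$. By Lemma~\ref{comp}, using its last assertion if $j=0$, we have for all $n\le k$
\begin{equation}\label{equiv}
\sigma^{-1}\|u\|_{A_n}\le C\sqrt\Gamma\,\|u\|_{s,n},\qquad
\|u\|_{s,n}\le C\big(1+\sqrt{D_k/\Gamma}\big)\sigma^{-1}\|u\|_{A_n}.
\end{equation}
So for $t\le n\le k$, the ratios $\|u\|_{A_n}/\|u\|_{A_t}$ and $\|u\|_{s,n}/\|u\|_{s,t}$ differ by a factor of at most $T=C(\sqrt\Gamma+\sqrt{D_k})\ge1$.

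We first bound $D_k$. Let $n<k$ lie in an epoch that starts at $t$. Then $A_n\not\succeq4A_t$, so $\|u'\|_{A_n}<2\|u'\|_{A_t}$ for some $u'$. Hence $\|u'\|_{s,n}/\|u'\|_{s,t}\le2T$. By the definition of $\Gamma$, every $u\ne0$ satisfies
\[
\log\frac{\|u\|_{A_n}}{\|u\|_{A_t}}\le\log T+\log\frac{\|u\|_{s,n}}{\|u\|_{s,t}}\le\Gamma+3T.
\]
Thus $\log(\det A_n^+/\det A_t)\le2d(\Gamma+3T)+\log(1+\bar fM)$. Maximizing over $n$ gives $D_k\le C(\Gamma+\sqrt{D_k})$, and therefore
\begin{equation}\label{Dbound}
D_k\le C\Gamma.
\end{equation}
Lemma~\ref{comp} also gives $2^{l_k-1}\le Cs^2\lmin(k)$. Together with $2^j\le s$ and \eqref{Dbound}, this yields
\[
\rho_k\le C\big[\Gamma+\LL(s\lmin(k))\big].
\]

By Lemma~\ref{conf}, $J_k(\hat\theta_k)\le J_k(\theta)\le8N_k+Z$. So both $\theta$ and $\hat\theta_k$ lie within $\sigma\sqrt{\rho_k}+8N_k+Z$ of $\vartheta_k$ in the norm $\|\cdot\|_{A_k}$. Using \eqref{equiv}, \eqref{Dbound} and $\sigma^{-1}\le2\sqrt\Gamma/s$, we obtain
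\[
\sqrt{\Lambda_s(k)}\,\|\theta-\hat\theta_k\|\le\|\theta-\hat\theta_k\|_{s,k}
\le C\Big(\sqrt{\rho_k}+\frac{\sqrt\Gamma\,(N_k+Z)}{s}\Big).
\]
This is \eqref{new} with the constant $C(1+Z)^2$, whose tail is controlled by Lemma~\ref{conf}. Taking $s=N_k+1$ and using \eqref{basic} gives \eqref{simple}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{lower}}]
(i) We use Le Cam's two-point method with an adversary who imitates the other hypothesis, as is usual in robust estimation \citep{CGR}. Let $\Lambda=\Lambda_{N+1}(k)$ be attained at a unit vector $u$, with optimal decomposition $\Phi_ku=a+b$. We may assume that $a_i$ lies between $0$ and $\phi_i\T u$, since moving it into this interval increases neither $|a_i|$ nor $|b_i|$. For a small $\varepsilon>0$, put
\[
\delta=\varepsilon\min\{1,\Lambda^{-1/2}\},\qquad\theta^1=\theta^0+\delta u.
\]
Then $\theta^1$ is an interior point, $\delta\|a\|\le\varepsilon$ and $\delta\|b\|_1\le\varepsilon(N+1)$.

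Let $P_0$ be the law of the first $k$ observations under $\theta^0$ without outliers. Let $Q$ be the law of the independent variables
\[
y'_{i+1}=S_i(\phi_i\T\theta^0+\delta a_i+\epsilon_{i+1}),\qquad i<k.
\]
At time $i$, the probability of each level differs between $P_0$ and $Q$ by at most $2\bar f\delta|a_i|$. Hence
\[
1+\chi^2(Q\,\|\,P_0)\le\prod_{i<k}\Big(1+\frac{4(m+1)\bar f^2\delta^2a_i^2}{p_0}\Big)\le\exp\Big(\frac{4(m+1)\bar f^2\varepsilon^2}{p_0}\Big).
\]

Under $\theta^1$, let the adversary report $y'_{i+1}$ unless this would create more than $N$ outliers. Call the resulting law $P_1$. We have $\Pb(y'_{i+1}\ne y^*_{i+1})\le m\bar f\delta|b_i|$. By Markov's inequality, $N+1$ or more such discrepancies occur with probability at most $m\bar f\varepsilon$. This bounds the total variation distance between $P_1$ and $Q$.

For small $\varepsilon$, the distance between $P_0$ and $P_1$ is thus at most $1/2$. Under one of the two laws, the estimator then errs by at least $\delta/2$ with probability at least $1/4$.

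(ii) The regressor will track a running estimate, a mechanism that appears in the linear examples of \citet{LW} and \citet{Lat}. Put $\Delta=k^{-\alpha/2}$, $\nu=k\Delta^2=k^{1-\alpha}$ and $\eta_i=2y_i-3\in\{-1,1\}$. Then $\E_i\eta_{i+1}=\phi_i\T\theta$. Define recursively
\[
L_n(z)=\prod_{i<n}\big(1+\Delta(z-z_i)\eta_{i+1}\big),\qquad
z_n=\frac12\int_{-1}^1zL_n(z)\,dz,\qquad\phi_n=(-z_n,1)\T.
\]
By induction, $L_n>0$ on $[-1,1]$, $\frac12\int_{-1}^1L_n=1$ and $|z_n|\le1$.

Under $\theta=0$ the $\eta_i$ are independent fair signs; call their law $Q$. Under $\theta=\Delta(1,z)\T$ their law has density $L_k(z)$ with respect to $Q$. Let $P$ be the joint law of $z$ and the signs when $z$ is uniform on $[-1,1]$. Under $P$ the signs again have law $Q$, and $z_n$ is the posterior mean of $z$.

We show that $\lmin(k)$ is large under $P$. Let $\hat z_n=n^{-1}\sum_{i<n}(z_i+\eta_{i+1}/\Delta)$. Then $\hat z_n-z$ is an average of martingale differences, so
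\[
\E_P(z_n-z)^2\le\E_P(\hat z_n-z)^2\le\frac1{n\Delta^2}\qquad(n\ge1).
\]
By Minkowski's inequality, $\bar z=k^{-1}\sum_{i<k}z_i$ satisfies $\E_P(\bar z-z)^2\le9/\nu$.

Put $Y=\Delta^2\sum_{i<k}(z-z_i)^2$ and $\mathcal E=\{|\hat z_k-z|\le\nu^{-1/4}\}$, so that $P(\mathcal E^c)\le\nu^{-1/2}$. Let $P'$ be the product of the uniform law and $Q$. Then $dP/dP'=L_k(z)$ and $P'(\mathcal E)\le\nu^{-1/4}$. Successive conditioning gives $\E_{P'}[L_k(z)^2e^{-Y}]\le1$. By the Cauchy--Schwarz inequality,
\[
P\big(\mathcal E\cap\{Y\le\tfrac18\log\nu\}\big)\le(\nu^{1/8}\nu^{-1/4})^{1/2}\to0.
\]
So with probability tending to one,
\[
\Delta^2\sum_{i<k}(z_i-\bar z)^2=Y-\nu(\bar z-z)^2\ge\tfrac1{10}\log\nu.
\]
The matrix $\sum_{i<k}\phi_i\phi_i\T$ has determinant $k\sum_{i<k}(z_i-\bar z)^2$ and trace at most $2k$. Hence the event $\mathcal G=\{\lmin(k)\ge\log\nu/(20\Delta^2)\}$, which depends on the signs only, satisfies $Q(\mathcal G)\to1$.

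Split $\mathcal G$ according to whether the first coordinate of $\theta_k^\circ$ is at least $\Delta/2$ or smaller. For large $k$, one part has $Q$-probability at least $1/4$. If it is the first part, take $\theta=0$. If it is the second, then it has probability at least $1/4$ under some $\theta=\Delta(1,z)\T$, because $Q$ is the mixture of these laws. In both cases the error on that part is at least $\Delta/2$, which proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{batch}}]
We minimize a supremum of truncated test statistics, following the approach of \citet{AC} and \citet{BBS}. In this proof $C$ may be random, but it does not depend on $k$ or $s$. Put
\[
\xi_{i+1}(u)=\mathrm I_{[y_{i+1}>1]}-1+F_{i+1}(c_{1i}-\phi_i\T u).
\]
A test is indexed by integers $p,j\ge0$ and a vector $u'\in2^{-p}\mathbb Z^d$ with $\|u'\|\le\diam\K+\sqrt d$. Let $h_i$ be $x_i\T u'$ truncated to $[-2^{-j},2^{-j}]$, where $x_i=\bar\beta_i\phi_i$. Put $\tau_{pj}=(d+1)p+2\log(j+1)$. Let $\check\theta_k$ minimize over $\K$ the lower semicontinuous function
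\[
Q_k(u)=\sup_{p,j,u'}\,2^j\Big\{\sum_{i<k}\big(h_i\xi_{i+1}(u)-h_i^2/8\big)-\tau_{pj}\Big\}.
\]

With $y^*$ in place of $y$, the variables $2\xi_{i+1}(\theta)$ satisfy the hypothesis of Lemma~\ref{mart}. Also $\sum_{p,j,u'}e^{-\tau_{pj}}<\infty$. By Lemma~\ref{mart}(a) and the Borel--Cantelli lemma, the expression in braces at $u=\theta$ is then nonpositive for all $k$, except for finitely many tests. For each of those it is bounded above in $k$. One outlier changes it by at most $2^{-j}$. Hence, for an almost surely finite $Z\ge0$ and all $k$,
\begin{equation}\label{Qb}
Q_k(\check\theta_k)\le Q_k(\theta)\le N_k+Z.
\end{equation}

Fix $k$ and $s$, and put $L=\log\lmax(k)+\LL(s)$ and $\tilde\theta=\theta-\check\theta_k$. Choose the smallest $p$ with $4^p\ge\lmax(k)$, and the largest $j$ with $2^j\le\max\{1,s/\sqrt L\}$. Then $\tau_{pj}\le CL$ and $2^{-j}\le2\sqrt L/s$. Let $u'$ be a grid point nearest to $\tilde\theta$, so that $\|u'-\tilde\theta\|_{R_k}\le\sqrt d$.

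We have $\xi_{i+1}(\check\theta_k)-\xi_{i+1}(\theta)=q_i\phi_i\T\tilde\theta$ with $q_i\in[\bar\beta_i,\bar f]$. Apply \eqref{Qb} to the test $u'$ at $\check\theta_k$ and to the test $-u'$ at $\theta$, and add:
\[
\sum_{i<k}h_iq_i\phi_i\T\tilde\theta-\frac14\sum_{i<k}h_i^2\le2\tau_{pj}+2^{1-j}(N_k+Z).
\]
Put $Y=\sum_{i<k}h_ix_i\T u'$, so that $Y\ge\sum_{i<k}h_i^2$. The left side above is at least $\frac34Y-\bar f\sqrt{dY}$. Hence
\[
Y\le C\sqrt L\,\big(\sqrt L+N_k/s\big).
\]

If $j\ge1$, place in $b$ the entries of $\Phi_ku'$ for which truncation occurs, and place the others in $a$. This gives $\|u'\|_{s,k}\le C(1+\sqrt Y+2^jY/s)$, where $2^j/s\le L^{-1/2}$. If $j=0$, the boundedness of $x_i\T u'$ gives $\|u'\|_{s,k}\le\|u'\|_{R_k}\le C(1+\sqrt Y)$. In both cases
\[
\sqrt{\Lambda_s(k)}\,\|\tilde\theta\|\le\|\tilde\theta\|_{s,k}\le\|u'\|_{s,k}+\sqrt d\le C\big(\sqrt L+N_k/s\big).\qedhere
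\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{ada}}]
The ADA algorithm does not forget, so we obtain a contraction by combining \eqref{lyap} with \eqref{ident}. Put $e_i=\phi_i\T(\theta-\theta_i)$ and $V_i=\|\theta-\theta_i\|_{H_i}^2$. Let $\psi_i,w_{i+1},o_{i+1},\pi_i$ be the quantities of Lemmas \ref{innov} and \ref{step} for the recursion \eqref{adaeq}, in which $\alpha=\beta_i/\mu_i$ and $\eta=v_{i+1}/\mu_i$. Bars denote the same quantities for the first step. Constants may be random but do not depend on time. Note that $R_i/C\preceq H_i,\bar H_i\preceq CR_i$, and that $e_i,\bar e_i$ are bounded.

With $z=\phi_i\T\theta_i$, the definition of $\beta_i$ gives
\[
\psi_i-\beta_ie_i=g_i(z,\phi_i\T\bar\theta_i)-g_i(z,\phi_i\T\theta)-\beta_i\bar e_i.
\]
So $|\psi_i-\beta_ie_i|\le2\bar f|\bar e_i|$, as in \citet{Zheng}. Together with Lemma~\ref{innov}, this yields
\begin{equation}\label{drift}
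\bar\beta_i\bar e_i^2-2\bar e_i\bar\psi_i\le-\underline f\,\bar e_i^2,\qquad
\beta_ie_i^2-2e_i\psi_i\le-\tfrac12\underline f\,e_i^2+C\bar e_i^2.
\end{equation}

For an integer $K\ge2$, define the stopping times $t_1=0$ and $t_{l+1}=\inf\{n:R_n\succeq K^2R_{t_l}\}$. Let $\varepsilon>0$ be rational. Apply Lemma~\ref{mart} with $h_i=-\varepsilon e_i/\mu_i$ and $X_i=R_{t_l}^{-1/2}\phi_i/\mu_i$ for $i\ge t_l$, and with $h_i=0$, $X_i=0$ for $i<t_l$. By the Borel--Cantelli lemma there is an almost surely finite $Z=Z(K,\varepsilon)\ge1$ such that, for all finite $t=t_l$ and all $n\ge t$,
\begin{align}
-\sum_{i=t}^{n-1}\frac{e_iw_{i+1}}{\mu_i}&\le\frac\varepsilon2\sum_{i=t}^{n-1}\frac{e_i^2}{\mu_i^2}+\frac{2\log l+Z}{\varepsilon},\label{m1}\\
\Big\|\sum_{i=t}^{n-1}\frac{\phi_iw_{i+1}}{\mu_i}\Big\|_{R_n^{-1}}^2&\le C\Big(\log\frac{\det R_n}{\det R_t}+\log l+Z\Big).\label{m2}
\end{align}
The same holds with bars. There are countably many pairs $(K,\varepsilon)$, so we may choose them separately at each sample point. Until $K$ is chosen, the constants $C$ do not depend on it.

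Put $W_i=V_i+C_0\bar V_i$ and
\[
E=\sum_{i=t}^{n-1}\big(e_i^2+\bar e_i^2+\|\pi_i\|+\|\bar\pi_i\|\big),\qquad
Y=\log\frac{\det R_n}{\det R_t}+\log l+N_n+Z.
\]
Take $C_0$ large enough to absorb the term $C\bar e_i^2$ in \eqref{drift}, and then take $\varepsilon$ small. Summing \eqref{lyap} and using \eqref{drift} and \eqref{m1}, we find $c>0$, independent of $K$, with
\begin{equation}\label{first}
W_n+cE\le W_t+CY.
\end{equation}

Now let $n=t_{l+1}$ be finite. Sum \eqref{ident} from $t$ to $n-1$ and take the inner product with $\theta-\theta_n$:
\[
V_n=(\theta-\theta_n)\T\Big[H_t(\theta-\theta_t)+\sum_{i=t}^{n-1}\frac{\phi_i}{\mu_i}(\beta_ie_i-\psi_i-w_{i+1}-o_{i+1})+\sum_{i=t}^{n-1}\pi_i\Big].
\]
We have $H_t\preceq CK^{-2}H_n$, $|\beta_ie_i-\psi_i|\le2\bar f|e_i|$ and $\|\theta-\theta_n\|\le\diam\K$. The Cauchy--Schwarz inequality and \eqref{m2} give
\[
V_n\le C\sqrt{V_n}\,\big(K^{-1}\sqrt{V_t}+\sqrt E+\sqrt Y\big)+CN_n+CE.
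\]
The same argument applies to $\bar V_n$. Hence
\begin{equation}\label{second}
W_n\le C_1(K^{-2}W_t+E+Y),
\end{equation}
with $C_1$ independent of $K$. Fix $K$ with $K^2\ge2C_1$, and add $c/C_1$ times \eqref{second} to \eqref{first}. The terms in $E$ cancel, leaving
\begin{equation}\label{contr}
W_{t_{l+1}}\le qW_{t_l}+CY,\qquad q=\frac{C_1+c/2}{C_1+c}<1.
\end{equation}

It remains to bound $Y$ for $t_l\le n\le\min\{t_{l+1},k\}$. If $n>t_l$, then $R_{n-1}\not\succeq K^2R_{t_l}$. The definition of $\Gamma_1$ then gives
\[
\log\frac{\det R_n}{\det R_{t_l}}\le2d(\Gamma_1(k)+K)+\log(1+M^2).
\]
Also $K^{2(l-1)}\le\lmin(k)$. Therefore $Y\le C[\Gamma_1(k)+\LL(\lmin(k))+N_k]$. Iterate \eqref{contr} up to the last $t_l\le k$, and apply \eqref{first} from there to $k$. This gives
\[
W_k\le C\big[\Gamma_1(k)+\LL(\lmin(k))+N_k\big].
\]
The theorem follows from $H_k,\bar H_k\succeq C^{-1}\lmin(k)I$.
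\end{proof}

\end{document}
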